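# Sound and Complete Heap Encodings with Linear-Size Refutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Esen, Rümmer and Weber reduced the safety of deterministic heap programs, soundly and completely, to Horn clauses over the integers. Their theorem does not bound the cost of exhibiting an error, and we show that their two base encodings can need Ω(n²) ground facts for a failing run of n steps. We give a sound and complete encoding for which O(n) facts always suffice, where each distinct fact counts once, whatever the length of its integers. The encoding adds only linear integer arithmetic and admits pointer arithmetic and Boolean nondeterminism. Its bound is optimal up to a constant factor among encodings that use the transition relation as a black box.

A second, simpler encoding has a Presburger solution whenever either base encoding has one, and in further cases. Its refutations are at most a constant times the optimal binary search tree cost of the address sequence, and hence of size O(n log n).

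## 1 Introduction

Mutable heap memory is a persistent obstacle to automatic verification. Tools based on constrained Horn clauses (CHCs) often remove it by a transformation. The heap is replaced by uninterpreted predicates describing single cells or objects, and a solver for integer arithmetic does the rest [2, 3, 4].

Most such transformations are incomplete, so they can report errors in safe programs. Esen, Rümmer and Weber [1] closed this gap with *time-indexed heap invariants*. Their main theorem states that a deterministic program and its encoding Enc_R are equi-safe. They obtain the same for a second encoding, Enc_RW.

Equi-safety says little about the certificates a solver has to find. For an unsafe program the certificate is a *refutation*, that is, a derivation of false. For a safe program it is a solution of the clauses, usually written in Presburger arithmetic. Both can deteriorate under Enc_R and Enc_RW. Building a list and traversing it once already forces a quadratic refutation, and a safe loop using a single heap cell can have no Presburger solution.

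This paper strengthens the equi-safety theorem with guarantees on these certificates. The main result is that the heap can be eliminated exactly with only a constant number of facts per step of a failing run. Logarithmic overhead is obtainable from persistent search trees. The difficulty lies in removing the logarithm, since a Horn fact can never be overwritten.

Our bounds count distinct ground facts. They do not count bits, and the linear encoding uses auxiliary integers of O(n) bits. We report no experiments and make no claim about solver running times.

### 1.1 Contributions

1. A sound and complete encoding Enc_L for programs with pointer arithmetic and Boolean nondeterminism. It adds only linear arithmetic and has refutations of size O(n) (Theorem 4.7).
2. A sound and complete encoding Enc_F, consisting of six clauses, whose refutations are bounded by the optimal binary search tree cost (Theorem 5.3).
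3. A lower bound of Ω(n²) for Enc_R and Enc_RW, and of Ω(n) for complete encodings that use the transition relation as a black box (Section 6.1).
4. A proof that Enc_F has Presburger solutions for strictly more programs than Enc_R and Enc_RW, and that both new encodings preserve proofs by space invariants (Section 6.2).

### 1.2 Organization of the Paper

Section 2 explains the ideas on an example, and Section 3 fixes the definitions. Sections 4 and 5 present the two encodings with their correctness proofs. Section 6 compares them with the encodings of [1], and Section 7 discusses related work.

## 2 Motivating Example

For a constant N, the following program builds a list, traverses it and fails after Θ(N) steps.

```
q := null; i := 0;
while i < N do { q := alloc(node(q)); i := i + 1 };
while q ≠ null do { o := read(q); q := next(o) };
assert(0)
```

### 2.1 The Cost of Tracking One Address

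An execution of the program produced by Enc_R knows the content of one address. It obtains every other read from an execution that tracks the address being read. A refutation for our example therefore repeats the first loop for each list node.

### 2.2 Guessing and Checking Reads

A cheaper plan is to let every access use one *token*, consisting of an address, a label and a value, and produce a new one. Old tokens remain derivable, so we must check that none is used twice. Listing the used address–label pairs in increasing order does this with one fact per access.

However, a fact does not remember its derivation. The check could mix facts from simulations that made different guesses. We therefore fix all labels in advance by an integer g, which becomes an argument of the facts. Decoding g by halving costs one fact per bit, or Θ(n log n) for labels of log n bits. Three ideas remove this overhead.

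- A label can be a dyadic point between two consecutive accesses. Each access then needs only the scale of that point, which is two digits in base β ≈ √(log n).
- A table of the numbers dβᵖ lets us decode a digit with O(1) facts. The table costs O(β) facts per digit position. We cut the run into about β epochs, each with its own g, and share the table among them.
- The mutable memory has to be copied between epochs. We shrink it to O(n/β) cells by moving rarely accessed addresses to a write-once log and packing their version counters.

## 3 Preliminaries

### 3.1 Programs

A *program* P has a tuple x of integer registers, including the program counter. Its heap H maps integers to *objects*, which are integer tuples of a fixed length. We write 0 for the default object. The program is given by formulas for two sets Init and Err of register values, an address function α, and a partial function δ.

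A run starts with x in Init and H equal to 0 everywhere. A step from (x, H) chooses a bit b, computes

δ(x, H(α(x)), b) = (y, w),

and moves to (y, H[α(x) ↦ w]). A finite run is *failing* if it ends in Err, and P is *safe* if it has no failing run.

This model includes the language UPLang of [1]. Its non-recursive data types are flattened to tuples, and allocation increments a register. Statements that do not use the heap read address 0 and write the value back. We give a translated UPLang program two further registers, counting reads and all heap operations. Programs with their own uninterpreted predicates are treated in Section 6.3.

Arrays, pointer arithmetic, deallocation flags and the interleaving of a fixed number of threads also fit the model. A nondeterministic integer is chosen bit by bit, and those steps count towards the length of the run.

### 3.2 Horn Clauses and Refutations

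A clause has the form *head ← body*, where the body consists of predicate atoms and an arithmetic constraint. A clause with several heads abbreviates one clause for each head.

A *derivation* is a sequence of ground atoms, called *facts*. Each is the head of a ground clause instance whose constraint is true and whose body atoms occur earlier. The *size* of a derivation is its length, and a *refutation* is a derivation ending in false. This is the ground form of unit hyper-resolution [5]. A clause set has a solution exactly when it has no refutation.

An encoding is *sound* if the clauses of every unsafe program have a refutation, and *complete* if those of every safe program have a solution. Each clause can be written as a block of assume and assert statements, so our target is the heap-free language used in [1].

### 3.3 The Encodings R and RW

Both encodings of [1] apply to programs whose run is determined by an unchanging input variable `in`.

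Enc_R replaces the heap by an arbitrary fixed address `last_addr` and its content `last`. Allocations and valid writes to that address update `last`. The statement `o := read(q)` becomes

```
cnt := cnt + 1;
if last_addr = q then { assert(R(in, cnt, last)); o := last }
                 else { havoc(o); assume(R(in, cnt, o)) }
```

In Enc_RW, `cnt` counts all heap operations. Every allocation or valid write of an object e asserts W(in, cnt, e), and W(in, 0, 0) is asserted initially. In place of `last`, the encoding tracks the time of the last write to `last_addr`. A read obtains such a time t through R as above, and then chooses an object o with W(in, t, o).

We identify both encodings with their standard Horn clauses. These have one predicate per control location, over all variables, and treat havoc as a primitive.

## 4 The Log Encoding L (Enc_L)

We first simulate P by a machine with little mutable memory, and then encode that machine by clauses.

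### 4.1 Rewriting P into a Log Machine

**Definition 4.1 (Log machine).** A log machine has registers z, which include constants β ≥ 2 and L ≥ 1. It has a *scratch memory* mapping integers to tuples, initially 0 everywhere. It also has a *log*, a finite map from integer triples (*keys*) to tuples, initially containing only 0 ↦ 0.

The machine is given by a set Init_M, functions addr, get and put with put(z) ≠ 0, and a partial function step. In one step it reads the scratch value v at addr(z) and the log value u at get(z), and computes

step(z, v, u) = (z′, v′, u′).

It then stores v′ at addr(z), adds the entry put(z) ↦ u′, and continues with z′. It *blocks* if get(z) is absent, put(z) is already present, or step is undefined.

The steps are grouped into *epochs* of length L. The scratch memory is reset to 0 after each epoch.

A run is thus determined by its initial registers z₀.

We construct a machine M for P. Initially it holds a value x in Init, together with arbitrary values of β ≥ 2, S ≥ 1, a step budget and a seed in ℕ. We set L = 3S and all other registers to 0. Bits are taken from the seed by halving. A step with no use for the log reads key 0 and adds a dummy key containing its step number. We describe M without the resets first.

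**Table.** For all W < β^β and 0 ≤ o < β, the machine logs under the key (tab, W, o) both the o-th base-β digit of W and the number βᵒ. Repeated addition computes this table in β^{O(β)} steps.

**Simulation.** Each address accessed by P receives a counter, stored as one digit of a scratch cell. A *position* (c, o) denotes digit o of cell c, and each such cell holds β counters. Scratch cells are allocated consecutively, and M blocks if it needs more than S of them. A step of P with a = α(x) is simulated as follows.

1. A seed bit claims whether a is new. If so, M takes the next free position and logs it under (pos, a, 0). Otherwise M looks up this key. A false claim blocks the machine.
2. Using the table, M reads the counter k at this position.
3. M obtains the object v. It is 0 if k = 0, and the log value at (val, a, k) if 0 < k < β − 1. If k = β − 1, it is the content of the scratch cell whose number is logged under (hot, a, 0).
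4. M takes a seed bit b, computes δ(x, v, b) = (y, w), and sets x to y.
5. If k < β − 1, then M logs w under (val, a, k + 1) and increments the counter by adding βᵒ. If the counter has just reached β − 1, then M allocates a scratch cell for a and logs its number under (hot, a, 0). Whenever a has such a cell, M stores w in it.

When the budget is used up, M idles. We write Err(z) if the component x of z is in Err.

Objects are always stored together with their address, as a *payload* (a, v), in a dedicated field of the registers, scratch values and log values. Unused payload fields contain (0, 0). Before applying δ, the machine tests that the payload's address equals α(x). This test never fails in a run and serves only Proposition 6.4.

**Resets.** Each epoch has three phases of S steps. The first restores the S scratch cells from the log, and is idle in the first epoch. The second performs S steps of the computation above. The third saves each cell c under (copy, e, c), where e is the epoch number.

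Apart from the formulas of P, all of this needs only linear arithmetic.

**Lemma 4.2 (M simulates P).**

(a) If M reaches Err, then P is unsafe.

(b) Suppose P has a failing run of at most n steps, where n ≥ 2. Then M has a run of N = O(n) steps ending in Err, such that N is a positive multiple of L, βL = O(n), and β² > log₂ L + 1.

*Proof.* The copy phases undo the resets. By induction on the simulated steps, the following hold for all parameter values as long as M has not blocked:

- the addresses accessed so far have distinct positions;
- the counter of each such address is the minimum of β − 1 and its number of accesses;
- item 3 returns its current object.

So x changes only by steps of P, which proves (a).

For (b), take β = ⌈√(log₂ n)⌉ + 3 and S = 3⌈n/β⌉. Choose the budget and the seed to match the failing run. The counters occupy at most ⌈n/β⌉ cells. At most n/(β − 1) ≤ 2n/β addresses receive a cell of their own. Hence M does not block.

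The table takes β^{O(β)} = O(n) steps, and each step of P takes O(1). Copying triples the total, and completing the last epoch adds at most L. Finally, L = 9⌈n/β⌉ gives βL = O(n), and β² ≥ log₂ n + 9 > log₂ L + 1. ∎

### 4.2 Labels and Distinctness

The following clauses decode labels from an integer g. We abbreviate (β, L, g) by θ.

```
Pow(0,1)        Pow(i+1,2r) ← Pow(i,r)
Mult(0,1,m)     Mult(j+1,2r,2m) ← Mult(j,r,m)

Place(β,0,0,1,0)     ← β ≥ 2
Place(β,p,d+1,w,y+w) ← Place(β,p,d,w,y), d < β
Place(β,p+1,0,y,0)   ← Place(β,p,β,w,y)

Rest(θ,4L,g)
Rest(θ,p,r−y), Digit(θ,p,d) ← Rest(θ,p+1,r), Place(β,p,d,w,y), y ≤ r < y+w

Level(θ,q,d+y) ← Digit(θ,2q,d), Digit(θ,2q+1,d′), Place(β,1,d′,w,y)

Lab(θ,i,m,m′) ← Level(θ,2i−2,j), Level(θ,2i−1,j′),
                Mult(j,r,m), Mult(j′,r′,m′),
                m ≤ i < m+r,  m′−r′ ≤ i < m′
```

**Lemma 4.3 (Labels).**

(a) For each θ and i, at most one fact Lab(θ, i, mᵢ, m′ᵢ) is derivable.

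(b) Let β ≥ 2, L ≥ 1 and β² > log₂ L + 1. There is a derivation D of size O(βL), depending only on β and L, with the following property. For every address sequence a₁, …, a_L there is a g such that O(L) further facts derive Lab(θ, i, mᵢ, m′ᵢ) for all 1 ≤ i ≤ L, and:

- mᵢ = 0 if aᵢ has not occurred before;
- mᵢ = m′ₛ if s is the previous occurrence of aᵢ;
- the pairs (aᵢ, mᵢ) are distinct.

*Proof.* By induction, Mult(j, r, m) implies that r = 2ʲ and r divides m. Likewise, Place(β, p, d, w, y) implies w = βᵖ and y = dw. The clause for Digit therefore forces d = ⌊r/βᵖ⌋. Downward induction on p shows that θ and p determine the remainder and the digit. So the levels j and j′ are determined, and with them

m = 2ʲ⌊i/2ʲ⌋ and m′ = 2^{j′}(⌊i/2^{j′}⌋ + 1).

This proves (a).

For (b), consider consecutive occurrences s < i of an address. Let j be maximal such that (s, i] contains a multiple μ of 2ʲ. This multiple is unique, because one of two consecutive multiples of 2ʲ is divisible by 2ʲ⁺¹. Hence

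μ − 2ʲ ≤ s < μ ≤ i < μ + 2ʲ.

Choose j as the second level of s and the first level of i. Then m′ₛ = mᵢ = μ. Give a first occurrence the first level ⌊log₂ L⌋ + 1, so that its label is 0. Give a last occurrence the second level 0. The labels mᵢ strictly increase along the occurrences of one address, so the pairs are distinct.

All 2L levels are below β². Let g have these levels as its digits in base β². Let D contain the Place facts for this β with p < 4L, and the Mult facts with j ≤ ⌊log₂ L⌋ + 1 and 0 ≤ m ≤ L + 1. There are O(βL) of the former and, by a geometric sum, O(L) of the latter. Only O(L) facts of Rest, Digit, Level and Lab remain to be derived. ∎

Next, let K(σ, t, k) be a predicate with a scope σ, a time t and a key k. Any further arguments of K are ignored. Keys are ordered lexicographically.

```
Chain_K(σ,k,0,0)
Chain_K(σ,k′,c+1,s+r) ← Chain_K(σ,k,c,s), K(σ,t,k′), Pow(t,r), k < k′
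Dist_K(σ,N)           ← Chain_K(σ,k,N,2r−2), Pow(N,r)
```

**Lemma 4.4 (Distinctness).** Let N ≥ 1. Then Dist_K(σ, N) is derivable if and only if there are derivable facts K(σ, t, kₜ), for t = 1, …, N, with distinct keys. Given those facts, O(N) further facts suffice.

*Proof.* A derivation uses N facts with increasing keys, whose times satisfy

2^{t₁} + … + 2^{t_N} = 2¹ + … + 2^N.

If two times were equal, repeatedly merging equal powers would express the right side by fewer than N distinct powers of two. This contradicts the uniqueness of binary expansions. So the times are distinct, and by the same uniqueness they are 1, …, N.

For the converse, traverse the given facts in key order. ∎

The lemma does not assume that K has only one fact per time. This matters because a wrong guess can make many incorrect facts derivable.

### 4.3 The Clauses of Enc_L(P)

A *name* γ = (z₀, τ, g) consists of the initial registers, the starting time of an epoch, and the integer encoding that epoch's labels. The constants β and L are taken from z₀.

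The predicate Run(γ, i, z) gives the registers after i steps of the epoch. The token Tok(γ, s, a, m, v) says that step s of the epoch left the value v at scratch address a under the label m. Log facts carry a global time, a key and a value.

Enc_L(P) consists of the clauses of Section 4.2, with K instantiated by Used and by Pub, and the following.

```
(M1) Run((z₀,0,g),0,z₀) ← Init_M(z₀)

(M2) Tok(γ,0,a,0,0)      Log(γ,0,0,0)

(M3) Run(γ,i,z′), Tok(γ,i,a,m′,v′), Used(γ,i,(a,m)), Log(γ,τ+i,put(z),u′)
       ← Run(γ,i−1,z), Lab(θ,i,m,m′), Tok(γ,s,a,m,v), Log(γ,s′,get(z),u),
         s < i ≤ L,  s′ < τ+i,  a = addr(z),  step(z,v,u) = (z′,v′,u′)

(M4) Run((z₀,τ+L,g′),0,z) ← Dist_Used(γ,L), Run(γ,L,z)

(M5) Pub(z₀,t,k,u) ← Dist_Used(γ,L), Log(γ,t,k,u)

(M6) Log(γ,t,k,u) ← Pub(z₀,t,k,u)

(M7) false ← Dist_Used(γ,L), Run(γ,L,z), Err(z), Dist_Pub(z₀,τ+L)
```

An epoch passes on its registers and publishes its log entries only after its labels have been checked. The write-once discipline of the log is checked at the very end.

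### 4.4 Correctness of Enc_L

The checks inspect facts that may themselves rest on wrong guesses. We avoid circular reasoning by an induction on simulated time.

**Lemma 4.5 (No spurious refutations).** If Enc_L(P) has a refutation, then M reaches Err.

*Proof.* Fix the instance of (M7) that derives false, with initial registers z₀, and let N = τ + L. We consider only names with this z₀. By (M1) and (M4), z₀ is in Init_M, and every name with a derivable Run fact has its starting time in {0, L, 2L, …}.

Call a name γ *checked* if Dist_Used(γ, L) is derivable. A *firing* is a ground instance of (M3) with a checked name, a true constraint and derivable body atoms. Its *time* is τ + i and its *local time* is i. Induction on derivations, using (M5) and (M6), gives the following.

(∗) Every derivable Pub fact, and every derivable Log fact with a checked name, either is the initial entry at time 0 or has the time, key and value of the Log head of a firing.

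We prove two statements by induction on t = 1, …, N.

(i) In every firing at time t, the values z, v and u are those that M, started in z₀, has and reads at step t. Moreover, s is the local time of the previous access to a in this epoch, or 0 if there is none.

(ii) M performs step t without blocking.

Assume both for all earlier times. Take any firing at time t, with name γ and local time i.

*Registers.* Its Run premise comes from (M1) if t = 1. Otherwise it comes from a firing at time t − 1, either directly or through (M4). So z is correct, and hence so are a, get(z) and put(z). This holds for every firing at time t.

*Log.* We have s′ < t. By (∗) and the induction hypothesis, the Log premise is an entry of the actual log before step t. So get(z) is present and has the value u.

*Scratch memory.* By Lemma 4.3(a), the name γ determines the labels mⱼ and m′ⱼ at every local time j. Put m′₀ = 0. The Tok premise comes from (M2), or from a firing with name γ at local time s < i. In the second case the induction hypothesis shows that s is an actual access to a. In both cases mᵢ = m′ₛ, and v is the content of a just after local time s.

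Suppose that a is accessed strictly between s and i, and let r be the first such local time. Since γ is checked, Lemma 4.4 provides a firing with name γ at local time r. By (i), it uses a token with time s. Therefore

mᵣ = m′ₛ = mᵢ.

All firings with name γ at local times r and i have the address a. So every derivable Used fact of γ at either time has the key (a, mᵢ). By Lemma 4.4, γ is then not checked, a contradiction. Hence s is as claimed and v is correct, which proves (i).

*Progress.* Apply Lemma 4.4 to Dist_Pub(z₀, N). By (∗), there are firings at times 1, …, t whose Log heads have distinct keys. By (i), these are the actual keys put(z) of the first t steps. So the key of step t is fresh. The firing at time t also shows that the lookup succeeds and that step is defined. This proves (ii).

Finally, the Run premise of (M7) is the head of a firing at time N. It therefore contains the actual registers of M after N steps, and they satisfy Err. ∎

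**Lemma 4.6 (Short refutations).** Suppose M has a run of N steps ending in Err, where N is a positive multiple of L and β² > log₂ L + 1. Then Enc_L(P) has a refutation of size O(N + βL).

*Proof.* Begin with the derivation D of Lemma 4.3. Treat the epochs in order. For each, choose g by Lemma 4.3(b) for its sequence of scratch addresses, and derive its labels. Its first Run fact follows from (M1) or (M4).

Apply (M3) once for each step. The required token comes from (M2) or from the previous access to the same address, and its label matches by the choice of g. The required log entry is the initial one, or was made in this epoch, or is imported from an earlier epoch by one application of (M6).

The pairs (aᵢ, mᵢ) are distinct, so Lemma 4.4 derives Dist_Used(γ, L). Now publish the L new log entries by (M5). The epoch has cost O(L) facts.

The N published keys are distinct because M did not block. Hence O(N) further facts derive Dist_Pub(z₀, N), and (M7) derives false. ∎

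**Theorem 4.7 (Enc_L is correct and has linear refutations).** For every program P, the clause set Enc_L(P) has size O(|P|) and uses only linear integer arithmetic besides the formulas of P. It has a solution if and only if P is safe. If P has a failing run of at most n steps, where n ≥ 2, then Enc_L(P) has a refutation of size O(n), with a constant independent of P.

*Proof.* There is a fixed number of clauses. They contain a bounded number of register tuples, object tuples and copies of the formulas of P, which gives the size bound.

If a refutation exists, then P is unsafe by Lemmas 4.5 and 4.2(a). Conversely, a failing run yields a refutation of size O(N + βL) = O(n) by Lemmas 4.2(b) and 4.6. ∎

## 5 The Frame Encoding F (Enc_F)

The second encoding stays closer to time-indexed heap invariants. It still follows individual cells, but lets them share a proof that a stretch of the run leaves them untouched.

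### 5.1 Rewriting P into Enc_F(P)

First add three history variables [6] to P: a copy of the initial registers, a step counter, and a number h. Initially h = 0, and a step with choice b replaces h by 2h + b. Call the result P⁺. It is safe exactly when P is.

The registers of a reachable state of P⁺ determine the initial state and all choices made. They therefore determine the heap. In the clauses below, x, y and z range over the registers of P⁺.

```
(F1) Cell(x,a,0)    ← Init(x)
(F2) Cell(y,α(x),w) ← Cell(x,α(x),v), δ(x,v,b) = (y,w)
(F3) Frame(x,y,l,u) ← Cell(x,α(x),v), δ(x,v,b) = (y,w), α(x) ∉ [l,u]
(F4) Frame(x,z,l,u) ← Frame(x,y,l₁,u₁), Frame(y,z,l₂,u₂),
                      l ≥ l₁, l ≥ l₂, u ≤ u₁, u ≤ u₂
(F5) Cell(y,a,v)    ← Cell(x,a,v), Frame(x,y,l,u), l ≤ a ≤ u
(F6) false          ← Cell(x,a,v), Err(x)
```

### 5.2 Correctness of Enc_F

Call a relation φ(x, a, v) a *cell invariant* if the assertion

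Φ(x, H) ≡ ∀a. φ(x, a, H(a))

holds initially, excludes Err, and is preserved by every step from every pair (x, H). Here H ranges over all maps from integers to objects.

**Lemma 5.1 (Solutions are cell invariants).** Enc_F(P) has a solution if and only if P⁺ has a cell invariant. The equivalence also holds when both are required to be Presburger-definable.

*Proof.* Given a solution, take φ = Cell. Clauses (F1) and (F6) give the conditions on Init and Err. A step preserves φ at the accessed address by (F2). It preserves φ at every other address a by (F3) and (F5), with l = u = a.

Given a cell invariant φ, define

Cell(x, a, v) ≡ φ(x, a, v) ∧ ∀a′ ∃v′. φ(x, a′, v′),

Frame(x, y, l, u) ≡ ∀a, v. (l ≤ a ≤ u ∧ Cell(x, a, v) → Cell(y, a, v)).

Then Cell(x, a, v) holds exactly when some heap H satisfies Φ(x, H) and H(a) = v. This gives (F1), (F2) and (F6).

Two Cell facts with the same x and different addresses have a common such heap, since Φ constrains each cell separately. Executing the step on that heap gives (F3). Clauses (F4) and (F5) follow from the definition of Frame. Both definitions are Presburger formulas if φ is. ∎

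For the size bound we use the standard offline model of binary search trees [7]. The keys are the addresses of a sequence A, and the initial tree may be chosen freely. To serve an access, one selects a connected set Q of nodes containing the root and the accessed key, and pays |Q|. One may then rearrange Q, keeping the search order and leaving the subtrees below Q intact. Let OPT(A) be the least total cost.

**Lemma 5.2 (Search trees give refutations).** A failing run with a nonempty address sequence A yields a refutation of Enc_F(P) of size O(OPT(A)).

*Proof.* Let x₀, …, xₙ be the registers along the run of P⁺, and follow an optimal search tree execution. After t accesses, each node k has a time σ(k) ≤ t, and the root has time t. We maintain two conditions.

- The Cell fact for x_{σ(k)}, the address k and its content at that time has been derived.
- If k has parent k′, then either σ(k) = σ(k′), or a fact Frame(x_{σ(k)}, x_{σ(k′)}, l, u) has been derived whose interval contains all keys in the subtree of k. We call this fact the *link* of k.

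Initially all times are 0, and (F1) supplies one fact per key. The interval of every frame derived below is not accessed between its two states, so the Cell facts have the right contents.

To serve access t + 1, process the non-root nodes k of Q from the top down. The parent of k already has time t. If σ(k) < t, advance the Cell fact of k to time t by (F5). Extend the links of its children by the link of k, using (F4); a child without a link takes over the link of k. Then set σ(k) = t.

All nodes of Q now have time t, including the accessed address a. Apply (F2), and use (F3) to derive one-step frames for the keys below a and the keys above a. These frames advance the other nodes of Q to time t + 1.

Each of the at most |Q| + 1 subtrees hanging from Q lies entirely on one side of a. Extend its link by the corresponding one-step frame. All nodes of Q now have time t + 1, so rearranging Q preserves both conditions.

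The access costs O(|Q|) facts. There are at most n ≤ OPT(A) initial facts, and (F6) applies to the root at the end. ∎

**Theorem 5.3 (Enc_F is correct).** Enc_F(P) has a solution if and only if P is safe. A failing run of n ≥ 2 steps with address sequence A yields a refutation of size O(OPT(A)), and hence of size O(n log n).

*Proof.* A cell invariant implies safety. Conversely, suppose P is safe. Let φ(x, a, v) say that x is reachable in P⁺ and that its unique heap has v at a. Then Φ describes exactly the reachable states, so φ is a cell invariant. Lemma 5.1 gives the equivalence. The size bounds follow from Lemma 5.2 and a balanced tree. ∎

For the program of Section 2, the bound is O(N). Keep address 0 at the root and the current list address as its child, with the smaller and larger addresses on two paths. Consecutive list addresses differ by at most one, so each access touches at most three nodes.

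## 6 Comparison and Extensions

### 6.1 Size of Refutations

**Proposition 6.1.** For the program of Section 2, every refutation of Enc_R or Enc_RW has at least N(N − 1) facts.

*Proof.* By induction on derivations, the k-th read has address N + 1 − k and returns node(N − k), whichever address is tracked.

A refutation contains a chain of location facts from the entry to the final assertion, with a fixed value a₀ of `last_addr`. For each a in {1, …, N} other than a₀, this chain reads a in the else-branch. It therefore uses an R fact for that read. This fact can only be derived at the end of a chain with `last_addr` = a.

Each such chain passes through all N iterations of the first loop. Its facts there record both a and the loop counter, so they are all distinct. ∎

Call an encoding *black-box* if, for given tuple lengths, it substitutes Init, α, δ and Err into a fixed clause set with quantifier-free constraints, and the graph of δ occurs only positively in the bodies. Both Enc_L and Enc_F are black-box.

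**Proposition 6.2.** Consider a complete black-box encoding with at most c occurrences of δ per clause. For the program that counts from 0 to n and then fails, every refutation has at least n/c facts.

*Proof.* A shorter refutation evaluates δ at fewer than n arguments, so it misses some counter value below n. Make δ undefined at that value. The program becomes safe, but the refutation remains valid. This contradicts completeness. ∎

### 6.2 Presburger Solutions

**Theorem 6.3.** Let P be an UPLang program without uninterpreted predicates of its own. If Enc_R(P) or Enc_RW(P) has a Presburger solution, then so does Enc_F(P). There is a program with linear arithmetic for which only Enc_F(P), of these three, has one.

*Proof.* By Lemma 5.1 it suffices to find a Presburger cell invariant. It may ignore the history variables of P⁺.

Take a solution of Enc_R(P). Let J(x, a, v) combine its location predicates at the statement boundaries of P, with `last_addr` = a and `last` = v. We claim that J is a cell invariant.

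Initialisation, assertions, allocations, writes and heap-free statements are covered by the corresponding clauses, separately for each a. For a read at q, first instantiate a with q. The then-branch preserves J at q and yields R(in, cnt + 1, H(q)). With this fact, the else-branch preserves J at every other address, for the same returned object.

For Enc_RW(P), let J(x, a, c) be the corresponding formula, where c is the tracked write time and the temporary variable is projected out. Put

φ(x, a, v) ≡ ∃c. J(x, a, c) ∧ W(in, c, v).

Initially c = 0 is a witness. An allocation or valid write asserts the W fact needed at its address, and all other witnesses stay the same. For a read at q, the witness c at q gives R(in, cnt + 1, c) and W(in, c, H(q)). So the clauses allow the read to return H(q) for every tracked address. The remaining cases are as before.

For strictness, consider

```
q := alloc(0); y := 1;
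while 1 do { write(q, y); z := read(q); assert(z = y); y := 2·y }
```

This program has a Presburger cell invariant. It records the allocation counter and that q = 1 after the allocation. It also states a = 1 → v = y before the read, and z = y before the assertion.

Every solution of Enc_R contains the derivable facts R(0, k, 2^{k−1}) for k ≥ 1. It also contains the state before the k-th read with `in` = 0 and `last_addr` = 0. Any other value in R(0, k, ·) would lead from this state to a failed assertion. So R defines the graph of k ↦ 2^{k−1}, which is not Presburger-definable.

For Enc_RW the k-th write has time 2k, and the same argument applies to W(0, 2k, ·). ∎

The separation concerns the base encodings. An extension proposed in [1], which adds program variables to the predicates, also handles this example. Enc_F covers all cell invariants while also satisfying the size bound of Theorem 5.3.

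Following [4], a *space invariant* is a pair of relations J(x) and I(a, v) with these properties: Init implies J, J excludes Err, I(a, 0) holds for all a, and

J(x) ∧ I(α(x), v) ∧ δ(x, v, b) = (y, w) implies J(y) ∧ I(α(x), w).

A proof of this kind need not reason about the labels of Enc_L.

**Proposition 6.4.** If P has a Presburger space invariant, then Enc_F(P) and Enc_L(P) have Presburger solutions.

*Proof.* The conjunction J(x) ∧ I(a, v) is a cell invariant, which settles Enc_F.

For Enc_L, let Run require J of the component x, and I of the payload in the registers. Let Tok, Log and Pub require I of their payload. Interpret all other predicates as true.

The function step creates a payload in only three ways: by copying, as a pair (a, 0), or by applying δ after testing the address. Each preserves I. Only the third changes x, and it preserves J. Hence (M1)–(M6) hold, and (M7) holds because J excludes Err. ∎

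### 6.3 Programs with Uninterpreted Predicates

An UPLang program may assume and assert predicates of its own. It is then called safe if it is safe under some interpretation of them.

Our equi-safety proofs apply to each fixed interpretation. Assumed atoms occur positively in δ, and asserted atoms occur negatively in Err. The latter become heads of (M7) or (F6), so the clauses remain Horn. The equi-safety statements of Theorems 4.7 and 5.3 therefore hold for these programs too.

## 7 Related Work

**CHC-based approaches.** The closest work is that of Esen, Rümmer and Weber [1]. From it we take the indexing of facts by input and time, and the use of a seed for nondeterminism.

The predicate Cell is the one-cell abstraction of Monniaux and Gonnord [3], which is related to the quantifier instantiation of Bjørner, McMillan and Rybalchenko [2]. Braine, Gonnord and Monniaux [8] study the relative completeness of cell abstractions, and Lemma 5.1 is a result of that kind, extended to frames. Transition power abstraction [9] also composes summaries to reach deep errors. Our summaries carry address intervals, and Lemma 5.2 maintains them by the usual lazy propagation in search trees.

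Mann et al. [10] introduce prophecy variables for arrays on demand. Nagatomi et al. [11] give a sound and complete reduction for message-passing programs, using timestamps and lists.

**Memory checking and simulation.** Guessing the results of memory accesses and verifying them by sorting goes back to Gurevich and Shelah [12]. Time-stamped values that are read once appear in the offline memory checkers of Blum et al. [13]. Certifying by a count that nothing was omitted is the idea behind inductive counting [14, 15]. Simulations on write-once memory were studied by Irani, Naor and Rubinfeld [16]. Dyadic splitting points and table lookup on packed words are standard tools.

The additional problem in our setting is that a derivation has no single guessed trace to inspect. Names, shared decoding tables and the induction of Lemma 4.5 provide the required consistency at constant amortised cost.

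Logarithmic or nearly logarithmic lower bounds are known for online computation without mutation [17] and for online memory checking [18]. They do not apply here, because a refutation is constructed offline and handles long integers at unit cost.

## 8 Conclusion

The heap can be eliminated soundly and completely, adding only linear integer arithmetic, so that a failing run of n steps has a refutation of O(n) ground facts. The base encodings by time-indexed heap invariants can require Ω(n²). A simpler encoding achieves O(n log n) and retains all of their Presburger proofs.

For the linear encoding we have proved preservation only of space invariants. It remains open whether one encoding can combine linear refutations with a polynomial-size translation of all Presburger cell invariants. The behaviour of existing solvers on the two encodings also remains to be measured.
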